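# Analog Gradient Aggregation With Heterogeneous Clients: Capacity Bound and Exact Convergence Exponent for Nonfolding Transmitters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how fast analog gradient aggregation can converge on heterogeneous, smooth, strongly convex losses, given fixed average power, an error-free downlink, and finite-bit side reports. We call a scheme nonfolding if, on quadratic test losses and for a fixed public transcript, each client has only subexponentially many distinguishable waveforms. This class contains all affine transmitters with feedback, also when followed by normalization, clipping, sparsification, or a fixed quantizer. We prove that a nonfolding scheme cannot learn the global model at a better exponent than it can decode every client separately. The bound allows fading and multiple antennas, and it is exact in the long-horizon limit for losses with Lipschitz Hessians. For $K$ clients with equal channel gains and fixed signal-to-noise ratio, the optimal exponent is $(1+o(1))(\ln K)/K$. An affine scheme attains this value without the Hessian assumption when the condition number is $o(K/\ln K)$. Finally, for equal gains, Lipschitz Hessians, and signal-to-noise ratio above $\pi e/6$, we determine to first order in large $K$ how much folding is needed to reach each exponent up to a level independent of $K$.**

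***Index Terms*—Convergence exponent, federated learning (FL), feedback capacity, lower bounds, over-the-air transmission.**

## I. Introduction

Wireless federated learning (FL) trains one model on data held by many clients. In analog gradient aggregation (AGA), the clients transmit simultaneously and the channel adds their updates [1]–[3]. A round therefore costs the same bandwidth for any number $K$ of clients. Whether the whole training process scales equally well depends on how many rounds are needed.

In [1], Guo, Liu, and Lau adapt the transceiver to the reported gradient norms and the learning rate to the received signal quality. They prove an $\mathcal O(1/T)$ optimality gap after $T$ rounds. They also prove linear convergence down to a prescribed accuracy, but for heterogeneous clients the contraction factor tends to one as the accuracy is tightened. In [4], time-varying precoding likewise gives an $\mathcal O(1/T)$ gap, and in [5], the gradients are replaced by their signs. Lower bounds for stochastic optimization over a Gaussian channel are given in [6], for one transmitter with a memoryless encoder. In [7], sharp contraction factors are obtained for one worker on a noiseless digital link. These bounds do not address the interaction of many clients on a shared channel.

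Information theory offers two routes to exponentially small error. The first folds a long signal curve into the power-limited region [8], [9]. With modulo arithmetic, this lets a receiver compute a sum without decoding its terms [10], [11]. The second uses feedback to subtract what the receiver already knows, and it needs only affine transmitters [12]. For sending independent messages, the second route is developed for the multiple-access channel in [13] and [14]. For equal gains and powers, its sum rate is optimal among linear codes [15] and among all codes [16].

Feedback is available in FL, since the server broadcasts in every round. This raises the question of whether feedback can make AGA converge linearly while preserving its scalability. We show that linear convergence is possible, but that scalability is lost. The contributions are as follows.

1) *A Bound for Nonlinear Transmitters With Feedback:* We assign a folding rate $r$ to every scheme and prove that its convergence exponent is at most $2C+2r$. Here $C$ is the largest rate at which all clients can send independent messages. With finite-bit norm reports, the design in [1] and its three over-the-air baselines have $r=0$. The main new step shows that learning the average then reveals every individual client.

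2) *Optimality of the $1/T$ Law at Short Horizons:* For affine schemes, equal gains, and quadratic losses with Gaussian minimizers, feedback cannot improve even the constant of the $1/T$ law when $1\ll T\ll K$.

3) *Matching Designs:* For equal gains and condition number $o(K/\ln K)$, a simple affine scheme attains the optimal nonfolding exponent $(1+o(1))(\ln K)/K$. With Lipschitz Hessians, that exponent equals $2C$ exactly on every uplink considered. Both designs use an average power constraint.

4) *The Amount of Folding Required:* For equal gains, Lipschitz Hessians, and many clients, the term $2r$ is also asymptotically tight over an explicit range of $r$.

Section II presents the model. Section III proves the bounds, and Section IV gives the matching designs. Section V discusses their scope, and Section VI concludes. Information is measured in nats. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $x^+=\max\{x,0\}$.

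## II. Learning Model and Basic Assumptions

### A. Federated Learning With Feedback

A server and $K\ge2$ clients minimize

$$f(\mathbf w)=\frac1K\sum_{k=1}^K f_k(\mathbf w),\qquad \mathbf w\in\mathbb R^B,$$

where $f_k$ is known only to client $k$. The minimizer is $\mathbf w^*$ and the minimum is $f^*$. In round $t$, the server receives

$$\mathbf Y_t=\sum_{k=1}^K\mathbf H_{k,t}\mathbf X_{k,t}+\mathbf Z_t. \tag{1}$$

Here $\mathbf X_{k,t}\in\mathbb R^{d\times B}$ is the signal of client $k$, and $\mathbf Z_t$ has independent standard Gaussian entries. The tuple of channel matrices $\mathbf H_{k,t}\in\mathbb R^{m\times d}$ is drawn afresh in each round from a fixed law, normalized so that $\mathbb E\|\mathbf H_{k,t}\|_{\rm op}^2\le1$. The complex fading channel of [1] with $M$ receive antennas has $d=2$ and $m=2M$.

A *$T$-round scheme* starts with a public random seed, which also contains any randomness used by the clients. Each round has four steps.

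1) The channel matrices are announced.
2) Each client publishes an error-free report of $b\ge0$ bits.
3) The clients transmit over (1).
4) The server announces $\mathbf Y_t$.

The reports and signals of client $k$ may be any measurable functions of $f_k$ and of what is public at that moment. The complete public record is the *transcript* $\mathcal Y$, and the output $\hat{\mathbf w}$ is a function of $\mathcal Y$. For every client and every admissible collection of losses, we require

$$\mathbb E\sum_{t=1}^T\|\mathbf X_{k,t}\|^2\le BTP. \tag{2}$$

Thus $P>0$ is the signal-to-noise ratio (SNR) per model coordinate. A per-round peak constraint, as used in [1], implies (2).

The reports model the gradient-norm feedback of [1]. They must have finite precision for a lower bound to exist, because $B+1$ exact gradient norms identify the test losses in (3) below.

The *equal-gain uplink* is the case $d=m=1$, $\mathbf H_{k,t}=1$, and $b=0$. It is the real adder channel that remains after channel inversion when the links are static and equally strong.

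### B. Basic Assumptions and Performance Metric

*Assumption 1 (Smoothness and Strong Convexity):* Each $f_k$ is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $R$.

This is the setting of [1], with $R$ fixing the scale. We write $\kappa=L/\mu$. Since $\|\nabla f(\mathbf 0)\|\le LR$, we have $\|\mathbf w^*\|\le\kappa R$.

*Assumption 2 (Lipschitz Hessians):* Each $\nabla^2f_k$ exists and is Lipschitz with a known constant.

Linear regression and regularized softmax regression, the two examples in [1], satisfy Assumption 2.

A sequence of schemes, one for each $T$, *achieves the exponent $E$* if

$$\Pr\{f(\hat{\mathbf w})-f^*\le e^{-ET}\}\to1\quad\text{as }T\to\infty,$$

uniformly over the admissible losses. All other parameters are fixed in this limit. By Markov's inequality, an upper bound on achievable exponents also bounds the decay rate of the expected gap.

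### C. Folding Rate and Examples

We classify schemes by their behavior on the *test losses*

$$f_k(\mathbf w)=\frac\mu2\|\mathbf w-\boldsymbol\theta_k\|^2,\qquad \boldsymbol\theta_k\in\Theta=[-R/\sqrt B,\,R/\sqrt B]^B. \tag{3}$$

They satisfy both assumptions, and $\mathbf w^*=K^{-1}\sum_k\boldsymbol\theta_k$.

Fix a transcript $y$. Let $\mathbf X_k(\boldsymbol\theta;y)$ be the sequence of $T$ signals that client $k$ would send if it held $\boldsymbol\theta$ and saw the announcements in $y$. Put

$$\Lambda=T\lceil\sqrt{BP}\rceil,\qquad \delta=\frac1{mdT}.$$

Let $[\cdot]$ clip each entry to $[-\Lambda,\Lambda]$ and round it down to a multiple of $\delta$.

*Definition 1 (Folding Rate):* Let $N_T$ be the largest number of distinct values of $[\mathbf X_k(\boldsymbol\theta;y)]$, $\boldsymbol\theta\in\Theta$, over all $k$ and $y$. The folding rate of a sequence of schemes is

$$r=\limsup_{T\to\infty}\frac{\ln N_T}{BT}.$$

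The sequence is *nonfolding* if $r=0$.

Let $E_1(r)$ be the supremum of the exponents achievable under Assumption 1 with folding rate at most $r$. Define $E_2(r)$ in the same way under both assumptions. Clearly, $E_1(r)\le E_2(r)$.

*Lemma 1 (Low Degree Implies No Folding):* Suppose that, for every $k$ and $y$, every entry $x(\boldsymbol\theta)$ of $\mathbf X_k(\boldsymbol\theta;y)$, and every real $\tau$, the truth of $x(\boldsymbol\theta)\ge\tau$ is determined by the signs of at most $D$ polynomials of degree at most $D$. Then

$$N_T\le(44\,md^2D^2T^2\Lambda)^B.$$

In particular, $r=0$ whenever $D=e^{o(T)}$.

*Proof:* There are $dBT$ entries, and each rounded entry is determined by $2\Lambda/\delta$ threshold comparisons. Hence $[\mathbf X_k]$ is determined by the signs of $n=2md^2BDT^2\Lambda$ polynomials. By Warren's theorem [17], in the form that allows zero signs [18], $n\ge B$ polynomials of degree at most $D$ in $B$ variables have at most $(8eDn/B)^B$ sign patterns. ∎

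*1) Affine Schemes:* On (3), a gradient at a public point is affine in $\boldsymbol\theta_k$. This remains true after local gradient steps, momentum, control variates, and matrix precoding with public coefficients. All such schemes have $D=1$, however the coefficients depend on the transcript. They include the design in [1] with $b$-bit norm reports.

*2) Nonlinear Front Ends:* Apply any fixed semialgebraic map to a fixed number of such affine vectors, with parameters that may depend on the transcript. Then $D$ does not depend on $T$. This covers normalization, clipping, signs, keeping the largest entries, quantizers with a fixed number of levels, and ReLU networks of fixed size.

Modulo operations, and error feedback around a nonlinear compressor, can have $r>0$.

## III. Limits on the Convergence Speed

### A. Capacity for Separate Decoding

Replace the losses by independent uniform messages, each with $\lceil e^{BT\rho}\rceil$ values. Let $C$ be the supremum of the rates $\rho$ at which the server can decode all messages with vanishing error probability, with (2) holding on average over the messages. Thus $C$ is the symmetric feedback capacity of the uplink, including its reports.

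*Lemma 2 (Uplink Capacity):*

1) Let the $\boldsymbol\theta_k$ be independent random vectors, and let (2) hold on average over them. Then $\min_k I(\boldsymbol\theta_k;\mathcal Y)\le BTC$.

2) Every uplink satisfies
$$2C\le\frac mK\ln\big((1+K)(1+KP)\big)+\frac{2b\ln2}{B}. \tag{4}$$

3) On the equal-gain uplink, $2C=\ln(1/q)$, where $q\in(0,1)$ is the unique root of
$$\frac{(1-q^K)^2}{q^K(1-q)}=K^2P. \tag{5}$$
For fixed $P$ and $K\to\infty$, we have $2KC=\ln(KP\ln K)+o(1)$.

*Proof:* See Appendix A. The first two parts are standard, and the third restates the capacity theorem of [14] and [16]. ∎

### B. General Bound on the Exponent

The server needs only the average of the $\boldsymbol\theta_k$, so capacity alone does not force an exponent as small as $2C$. The next lemma supplies the missing link.

*Lemma 3 (Accuracy Exposes Every Client):* Let the $\boldsymbol\theta_k$ be independent and uniform on $\Theta$. For any scheme, $\epsilon>0$, and $\eta\in(0,1)$, put

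$$p=\Pr\{\|\hat{\mathbf w}-\mathbf w^*\|\le\epsilon\}-2\eta-1/T.$$

For every $k$, there is a set $U_k\subseteq\Theta$, determined by the transcript, such that

$$\Pr\{\boldsymbol\theta_k\in U_k\}\ge p,\qquad \operatorname{vol}(U_k)\le N_T(2K\epsilon)^Be^{3B/\eta}. \tag{6}$$

*Proof:* See Appendix B. ∎

The idea is to group the values of $\boldsymbol\theta_k$ by their rounded waveforms. Values in one group are hard to distinguish, even with the data of all other clients in hand. An accurate output therefore forces the true group to be small. The groups depend only on the transcript, so the server can list all the small ones.

*Theorem 1 (Capacity Bound on the Exponent):* On every uplink,

$$E_1(r)\le E_2(r)\le2C+2r. \tag{7}$$

More precisely, in the setting of Lemma 3, every $T$-round scheme with $p>0$ satisfies

$$\ln\frac{R}{K\sqrt B\,\epsilon}\le\frac{CT+1}{p}+\frac{\ln N_T}{B}+\frac3\eta. \tag{8}$$

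*Proof:* By Lemma 2, some $k$ has $I(\boldsymbol\theta_k;\mathcal Y)\le BTC$. If $\boldsymbol\theta_k$ were independent of $\mathcal Y$, the event $\boldsymbol\theta_k\in U_k$ would have probability at most

$$p_0=N_T(K\sqrt B\,\epsilon/R)^Be^{3B/\eta}.$$

Its actual probability is at least $p$. Data processing for relative entropy gives $I(\boldsymbol\theta_k;\mathcal Y)\ge p\ln(1/p_0)-\ln2$, which is trivial when $p_0>1$. Rearranging yields (8).

If $E$ is achievable, take $\epsilon^2=2e^{-ET}/\mu$ and $\eta=T^{-1/2}$. Then $p\to1$, and dividing (8) by $T$ gives $E/2\le C+r$. ∎

On the channel of [1] at fixed SNR, every nonfolding scheme therefore has exponent $\mathcal O(M(\ln K)/K+b/B)$. No choice of beamformer, power control, or learning rate avoids this bound.

### C. Affine Schemes at Short Horizons

The following average-case result also captures the polynomial factor.

*Theorem 2 (Optimality of the $1/T$ Law):* Consider the equal-gain uplink and the quadratics in (3), but with independent $\boldsymbol\theta_k\sim\mathcal N(\mathbf 0,(R^2/B)\mathbf I)$. Suppose that each signal is affine in $\boldsymbol\theta_k$ with public coefficients, and that (2) holds on average over the data. Then

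$$\mathbb E[f(\hat{\mathbf w})-f^*]\ge\frac{\mu R^2}{2K^2(1+PT)}\max\Big\{\big[(1-T/K)^+\big]^2,\ q^T\Big\}. \tag{9}$$

*Proof:* See Appendix C. ∎

Repeating the scaled gradient at the origin $T$ times and averaging gives the gap $\mu R^2/(2K^2PT)$. This matches (9) asymptotically when $PT\to\infty$ and $T/K\to0$.

## IV. Designs That Attain the Bound

### A. Affine Design for Many Clients

On the equal-gain uplink, let the server keep a public estimate $\mathbf c_k$ of each $\nabla f_k(\mathbf w^*)$. Subtracting such estimates is the control-variate idea of [19] and [20]. Here it allows the gain to grow geometrically, as in [12].

Start from $\mathbf w=\mathbf c_k=\mathbf 0$ and $s=L(\kappa+1)R$. Put $n=\lceil(\kappa/2)\ln(KP)\rceil$. Each epoch uses the gain $a=\sqrt{BP}/(3s)$ and has three steps.

1) *Aggregation:* For $n$ rounds, every client sends $a(\nabla f_k(\mathbf w)-\mathbf c_k)$. After each round, the server updates
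$$\mathbf w\leftarrow\mathbf w-\frac1{KL}\Big(\sum_k\mathbf c_k+\frac{\mathbf Y_t}{a}\Big).$$
2) *Refresh:* In $K$ further rounds, the clients take turns sending $\sqrt K a(\nabla f_k(\mathbf w)-\mathbf c_k)$. The server adds $\mathbf Y_t/(\sqrt Ka)$ to the corresponding $\mathbf c_k$.
3) *Rescaling:* The value $s^2$ is multiplied by $19/(KP)$.

*Theorem 3 (Linear Convergence at Fixed Average Power):* Under Assumption 1, suppose that $\kappa\le K$ and $KP>19$. On the equal-gain uplink, after $j$ epochs of $K+n$ rounds, this scheme satisfies (2) and

$$\mathbb E[f(\mathbf w)-f^*]\le\frac{L(\kappa+1)^2R^2}{2}\Big(\frac{19}{KP}\Big)^j.$$

*Proof:* See Appendix D. ∎

*Corollary 1 (Many-Client Exponent):* On the equal-gain uplink, let $P$ be fixed, $K\to\infty$, and $\kappa=o(K/\ln K)$. Then, uniformly in $B$,

$$E_1(0)=(1+o(1))\frac{\ln K}{K}.$$

*Proof:* The scheme is nonfolding by Lemma 1. Theorem 3 and Markov's inequality give $E_1(0)\ge\ln(KP/19)/(K+n)$, where $n=o(K)$. Theorem 1 and Lemma 2 give the reverse bound. ∎

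### B. Exact Exponent for Lipschitz Hessians

A *refiner of rate $\rho$* is a family of $n$-round protocols with inputs $\mathbf u_k\in[-1,1]^B$. Each client uses expected energy at most $nBP$. The server learns every entry of every input to within $e^{-n\rho}$, except with probability $e^{-\Omega(n)}$, uniformly in the inputs.

*Lemma 4 (Refiners):* Let $0<\rho<C$.

1) Every uplink has a refiner of rate $\rho$ that uses each input entry only through a uniform quantizer with $\lceil e^{n\rho}\rceil$ levels.
2) For even $B$, the equal-gain uplink has a refiner of rate $\rho$ whose signals are affine in the inputs.

*Proof:* See Appendix E. The second refiner is Kramer's Fourier code [14], analyzed there for arbitrary bounded inputs. ∎

*Theorem 4 (Exact Nonfolding Exponent):* On every uplink,

$$E_2(0)=2C.$$

On the equal-gain uplink, this value is $\ln(1/q)$. If in addition $B$ is even, every smaller exponent is achieved with signals that are affine in an entrywise clipped gradient residual.

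*Proof:* See Appendix F. ∎

The design combines shrinking quantization ranges, as in [7] and [21], with the classical Newton iteration with frozen Hessians. The Hessians are estimated once in $o(T)$ rounds. They then predict how each local gradient changes when the model moves.

### C. Tradeoff Between Folding and Convergence Speed

Let $C_\oplus=\frac12\ln\frac{6P}{\pi e}$, which does not depend on $K$.

*Theorem 5 (Tightness in the Folding Rate):* On the equal-gain uplink, suppose that $C_\oplus>C$. Then, for $0\le r\le C_\oplus$,

$$2C+2r\Big(1-\frac{C}{C_\oplus}\Big)\le E_2(r)\le2C+2r.$$

For fixed $P>\pi e/6$, the ratio of the two bounds tends to one as $K\to\infty$, uniformly over this range of $r$.

*Proof:* See Appendix G. ∎

## V. Numerical Example and Discussions

Consider the equal-gain uplink with $K=100$ and $P=10$, under both assumptions. The following values are computed from the formulas above. The first uses time-division codes in the design of Theorem 4.

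| Transmission | Formula | Exponent |
|---|---|---|
| Time division | $K^{-1}\ln(1+KP)$ | 0.069 |
| Best nonfolding scheme | $\ln(1/q)$ | 0.091 |
| Modulo scheme of Theorem 5 | $2C_\oplus$ | 1.95 |

The ratio of the second formula to the first tends to one as $K$ grows. By the bound on feedback gains in [22], it never exceeds about $1.54$. On this uplink, a larger advantage over time division requires folding.

Lemma 3 also bears on privacy. On the test losses, any nonfolding scheme with a positive exponent lets the server confine each client's minimizer to a set of exponentially small volume.

The results have three limitations. First, the upper bounds on the exponent cover peak-limited transmitters, but the designs meet only the average constraint (2). Second, Theorems 4 and 5 are asymptotic in $T$, and their start-up cost grows with $B$ and $\kappa$. Third, without Assumption 2, the exact exponent for fixed $K$ is not determined here.

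## VI. Conclusion

For heterogeneous clients at fixed average power, feedback can raise AGA from a $1/T$ rate to linear convergence. Without folding, however, the exponent is limited by the capacity for decoding all clients separately, and this limit is exact for losses with Lipschitz Hessians. On the equal-gain uplink, an exponent independent of the number of clients requires exponentially many waveforms for a single transcript.

## Appendix A: Proof of Lemma 2

*1) Information About One Client:* Run the scheme $J$ times independently. Using the public seed, give each client a codebook of $\lceil e^{JBT\rho}\rceil$ words, each consisting of $J$ independent samples from the law of its $\boldsymbol\theta_k$. The client uses the word indexed by its message as its data in the $J$ runs.

The pairs $(\boldsymbol\theta_k,\mathcal Y)$ in these runs are i.i.d., and the unused words are independent of them. Thus (2) holds, and Shannon's random coding argument decodes message $k$ reliably whenever $BT\rho<I(\boldsymbol\theta_k;\mathcal Y)$. A union bound over $k$ gives $BTC\ge\min_kI(\boldsymbol\theta_k;\mathcal Y)$.

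*2) General Uplink:* The seed and channels carry no information about the messages, and the reports carry at most $Kb\ln2$ per round. Put

$$G_t=\sum_k\|\mathbf H_{k,t}\|_{\rm op}^2,\qquad V_t=\frac1B\,\mathbb E\Big[\sum_k\|\mathbf X_{k,t}\|^2\,\Big|\,\mathbf H_{1,t},\dots,\mathbf H_{K,t}\Big].$$

By the Cauchy–Schwarz inequality and the Gaussian maximum-entropy bound, $\mathbf Y_t$ adds at most

$$\frac{mB}2\,\mathbb E\ln(1+G_tV_t)\le\frac{mB}2\,\mathbb E\big[\ln(1+G_t)+\ln(1+V_t)\big].$$

We have $\mathbb EG_t\le K$ and $\sum_t\mathbb EV_t\le TKP$. Jensen's and Fano's inequalities give (4).

*3) Equal Gains:* The theorem of [14] and [16] concerns the real Gaussian adder channel with unit noise variance, noiseless feedback after every symbol, and expected block power $P$ per user. Its sum capacity is $\frac12\ln(1+KP\phi)$, where $\phi\in[1,K]$ is the unique solution of

$$(1+KP\phi)^{K-1}=(1+P\phi(K-\phi))^K.$$

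Define $q$ by $q^{-K}=1+KP\phi$. Then $q^{1-K}=1+P\phi(K-\phi)$, and subtraction gives $P\phi^2=q^{-K}(1-q)$. Eliminating $\phi$ gives (5). Its left side equals

$$\sum_{i=1}^K(q^{-i}-q^{K-i}), \tag{10}$$

which decreases strictly from infinity to zero on $(0,1)$. Hence the root is unique and continuous in $P$.

Time sharing equalizes the users' rates, and $B$ codes can run in parallel. Therefore, $2C\ge\ln(1/q)$.

For the reverse inequality, our codes are feedback codes in the above sense, except for the public seed. To remove it, take codes with error probabilities at most $\epsilon_T\to0$, and discard the seeds whose conditional error exceeds $\sqrt{\epsilon_T}$. Over the remaining seeds, the mean vector of the $K$ powers has entries at most $P/(1-\sqrt{\epsilon_T})$. By Carathéodory's theorem, it is a convex combination, with weights $\pi_i$, of the power vectors of $K+1$ such seeds.

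Concatenate $J$ blocks, using seed $i$ with fresh messages in $\lfloor J\pi_i\rfloor$ of them and leaving the rest silent. This deterministic code has error at most $J\sqrt{\epsilon_T}$ and powers at most $P/(1-\sqrt{\epsilon_T})$. It loses at most a fraction $(K+1)/J$ of the rate. Letting $T\to\infty$ and then $J\to\infty$ proves $2C\le\ln(1/q)$.

Finally, $x=2KC$ lies between $\ln(1+KP)$ and $\ln(1+K^2P)$. Equation (5) reads $(1-e^{-x})^2e^x=K^2P(1-e^{-x/K})$. Hence $e^x=(1+o(1))KPx$, which gives $x=\ln(KP\ln K)+o(1)$.

## Appendix B: Proof of Lemma 3

*1) Construction of the Set:* Fix $k$ and a transcript $y$. Call $\boldsymbol\theta\in\Theta$ *consistent* if it produces the reports of client $k$ recorded in $y$. Consider the consistent points for which no entry of $\mathbf X_k(\boldsymbol\theta;y)$ exceeds $\Lambda$ in magnitude. Partition them into at most $N_T$ *cells* according to $[\mathbf X_k(\boldsymbol\theta;y)]$.

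Let $U_k$ be the union of the cells of volume at most

$$v=(2K\epsilon)^Be^{3B/\eta}.$$

The volume bound in (6) follows. By (2) and Markov's inequality, the true $\boldsymbol\theta_k$ belongs to some cell except with probability $BTP/\Lambda^2\le1/T$.

*2) Control of the Noise:* Let $\mathbf Z$ collect all the noise, and put

$$\beta^2=dB\delta^2\sum_t\|\mathbf H_{k,t}\|_{\rm op}^2,\qquad \xi=\beta\|\mathbf Z\|+\beta^2/2.$$

Since $\mathbb E\beta^2\le B/(m^2dT)$ and $\mathbb E\|\mathbf Z\|^2=mBT$, the Cauchy–Schwarz inequality gives $\mathbb E\xi\le2B$. Thus $\xi\le2B/\eta$ except with probability $\eta$.

*3) Large Cells Preclude Accuracy:* Condition on $\mathcal Y=y$ and on all $\boldsymbol\theta_j$ with $j\ne k$. By (1), the noise becomes a function $\mathbf Z(\boldsymbol\theta)$ of the remaining unknown $\boldsymbol\theta_k=\boldsymbol\theta$, and so does $\xi$. Multiplying the conditional densities of the successive rounds shows that the posterior density on $\Theta$ is

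$$\pi(\boldsymbol\theta)\propto\mathbf 1\{\boldsymbol\theta\text{ is consistent}\}\exp\big(-\|\mathbf Z(\boldsymbol\theta)\|^2/2\big).$$

If $\boldsymbol\theta$ and $\boldsymbol\theta'$ share a cell, their signals differ by at most $\delta$ in every entry. Hence $\|\mathbf Z(\boldsymbol\theta')-\mathbf Z(\boldsymbol\theta)\|\le\beta$, and

$$\pi(\boldsymbol\theta')\ge e^{-\xi(\boldsymbol\theta)}\pi(\boldsymbol\theta).$$

Integrate this inequality over $\boldsymbol\theta'$ in the cell. If the cell has volume above $v$ and $\xi(\boldsymbol\theta)\le2B/\eta$, we obtain $\pi(\boldsymbol\theta)\le e^{2B/\eta}/v$.

Under the conditioning, the event $\|\hat{\mathbf w}-\mathbf w^*\|\le\epsilon$ confines $\boldsymbol\theta_k$ to a fixed ball of radius $K\epsilon$, whose volume is at most $(2K\epsilon)^B$. The probability that this event occurs with $\xi\le2B/\eta$ and a cell of volume above $v$ is therefore at most $e^{-B/\eta}\le\eta$. Subtracting the three exceptional probabilities proves (6).

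## Appendix C: Proof of Theorem 2

Rescale so that $\boldsymbol\theta_k\sim\mathcal N(\mathbf 0,\mathbf I)$. The expected gap is $\mu R^2/(2BK^2)$ times the mean square error $\mathcal M$ in estimating $\sum_k\boldsymbol\theta_k$.

Write $\mathbf X_{k,t}=\mathbf A_{k,t}\boldsymbol\theta_k+\mathbf b_{k,t}$ and $\mathbf A_t=[\mathbf A_{1,t},\dots,\mathbf A_{K,t}]$. The coefficients depend only on the past transcript. The posterior after round $t$ is therefore Gaussian, with precision $\mathbf I+\sum_{i\le t}\mathbf A_i^{\mathsf T}\mathbf A_i$. Let $\mathbf J$ be the final precision and $\boldsymbol\Sigma=\mathbf J^{-1}$. Denote their $k$th diagonal blocks by $\mathbf J_k$ and $\boldsymbol\Sigma_k$.

The conditional energy of a signal is at least the trace of its conditional covariance. Posterior covariances decrease in time, so

$$\mathbb E\|\mathbf X_{k,t}\|^2\ge\mathbb E\operatorname{tr}(\mathbf A_{k,t}\boldsymbol\Sigma_k\mathbf A_{k,t}^{\mathsf T}).$$

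Summing over $t$ and using $\boldsymbol\Sigma_k\preceq\mathbf I$ gives $\mathbb E\operatorname{tr}(\mathbf J_k\boldsymbol\Sigma_k)\le B(1+PT)$.

Given the transcript and the other clients' data, $\boldsymbol\theta_k$ has covariance $\mathbf J_k^{-1}$. By the Cauchy–Schwarz inequality, for every $k$,

$$\mathcal M\ge\mathbb E\operatorname{tr}\mathbf J_k^{-1}\ge\frac{(\mathbb E\operatorname{tr}\boldsymbol\Sigma_k^{1/2})^2}{\mathbb E\operatorname{tr}(\mathbf J_k\boldsymbol\Sigma_k)}\ge\frac{(\mathbb E\operatorname{tr}\boldsymbol\Sigma_k^{1/2})^2}{B(1+PT)}. \tag{11}$$

The matrix $\mathbf J-\mathbf I$ has rank at most $BT$, so $\operatorname{tr}\boldsymbol\Sigma\ge B(K-T)^+$. Hence some $k$ satisfies

$$\mathbb E\operatorname{tr}\boldsymbol\Sigma_k^{1/2}\ge\mathbb E\operatorname{tr}\boldsymbol\Sigma_k\ge B(1-T/K)^+.$$

By Lemma 2, some possibly different $k$ has $-\frac12\mathbb E\ln\det\boldsymbol\Sigma_k=I(\boldsymbol\theta_k;\mathcal Y)\le BTC$. The arithmetic–geometric mean and Jensen inequalities then give

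$$\mathbb E\operatorname{tr}\boldsymbol\Sigma_k^{1/2}\ge Be^{-TC}=Bq^{T/2}.$$

Substituting each bound into (11) proves (9).

## Appendix D: Proof of Theorem 3

We show by induction that each epoch starts with

$$L^2\mathbb E\|\mathbf w-\mathbf w^*\|^2\le s^2,\qquad \mathbb E\|\mathbf c_k-\nabla f_k(\mathbf w^*)\|^2\le s^2\quad\forall k. \tag{12}$$

This holds initially because $\|\mathbf w^*\|\le\kappa R$.

An aggregation round is a gradient step of size $1/L$. The gradient carries independent zero-mean noise of second moment $B/(aK)^2=9s^2/(K^2P)$. An exact step contracts the distance to $\mathbf w^*$ by $1-1/\kappa$. Let $u_i$ be the value of $L^2\mathbb E\|\mathbf w-\mathbf w^*\|^2$ after $i$ such rounds. Summing a geometric series and using $\kappa\le K$ gives

$$u_i\le(1-1/\kappa)^{2i}s^2+\frac{9\kappa s^2}{K^2P}\le e^{-2i/\kappa}s^2+\frac{9s^2}{KP}.$$

Thus $u_i\le4s^2$ throughout, and $u_n\le10s^2/(KP)$.

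By smoothness and the triangle inequality in mean square, $\mathbb E\|\nabla f_k(\mathbf w)-\mathbf c_k\|^2\le9s^2$ at every transmission. Each client therefore uses expected energy at most $BP$ per aggregation round and $KBP$ in its refresh round. This proves (2).

After the refresh, $\mathbf c_k$ equals $\nabla f_k(\mathbf w)$ plus independent zero-mean noise of second moment $9s^2/(KP)$. Consequently,

$$\mathbb E\|\mathbf c_k-\nabla f_k(\mathbf w^*)\|^2\le u_n+\frac{9s^2}{KP}\le\frac{19s^2}{KP}.$$

This restores (12) at the new scale. The theorem follows from $f(\mathbf w)-f^*\le\frac L2\|\mathbf w-\mathbf w^*\|^2$.

## Appendix E: Proof of Lemma 4

*1) Quantized Refiner:* Divide $[-1,1]$ into $\lceil e^{n\rho}\rceil$ equal intervals. It suffices to deliver the interval indices, for which we use standard code concatenation.

Fix an inner code with rate $\rho_1\in(\rho,C)$ and error probability at most $\epsilon$. Add a fresh uniform public shift to each message, modulo the size of the message set. The expected energy is then the same for all inputs, and errors in successive blocks are independent.

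Each client uses an outer code of relative distance $5\epsilon$. By the Gilbert–Varshamov bound, its relative rate exceeds $\rho/\rho_1$ when $\epsilon$ is small. Decoding succeeds unless more than a fraction $2\epsilon$ of the inner blocks fail, which has probability $e^{-\Omega(n)}$.

*2) Affine Refiner:* Identify $\mathbb R^B$ with $\mathbb C^{B/2}$, and let $\omega$ be a primitive $K$th root of unity. Put

$$\sigma=q^K,\qquad a_0=\sqrt\sigma(1-\sigma)/K^2,\qquad a_t=a_0q^{-t/2}.$$

The server keeps public estimates $\hat{\mathbf u}_k$, initially zero, with errors $\mathbf e_k=\mathbf u_k-\hat{\mathbf u}_k$. In round $t=0,\dots,n-1$, client $k$ sends $a_t\omega^{kt}\mathbf e_k$, and the server updates

$$\hat{\mathbf u}_k\leftarrow\hat{\mathbf u}_k+\frac{1-\sigma}{Ka_t}\,\omega^{-kt}\mathbf Y_t.$$

Define the Fourier modes $\mathbf v_j=\sum_k\omega^{kj}\mathbf e_k$, so that $\mathbf e_k=K^{-1}\sum_{j=0}^{K-1}\omega^{-kj}\mathbf v_j$. Round $t$ changes only the mode $j\equiv t\pmod K$, according to

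$$\mathbf v_j\leftarrow\sigma\mathbf v_j-(1-\sigma)\mathbf Z_t/a_t.$$

Before round $t$, the vector $a_t\mathbf e_k$ is a deterministic term plus independent zero-mean noise terms. Write a lag $l\ge1$ as $l=hK+i$, with $h\ge0$ and $1\le i\le K$. The noise from round $t-l$ contributes $Bp_l$ to the second moment, where

$$p_l=\frac{(1-\sigma)^2}{K^2}\sigma^{2h}q^{-l}=\frac{(1-\sigma)^2}{K^2}\sigma^hq^{-i}.$$

By (5) and (10),

$$\sum_{l\ge1}p_l=\frac{1-\sigma}{K^2}\sum_{i=1}^Kq^{-i}=P.$$

Now let $h=\lfloor t/K\rfloor$. Each mode initially has norm at most $K\sqrt B$ and has been updated at least $h$ times. Since $a_t^2\le a_0^2\sigma^{-h-1}$, the deterministic term has squared norm at most

$$a_t^2\sigma^{2h}K^2B\le B(1-\sigma)^2\sigma^h/K^2\le Bp_{t+1}.$$

Therefore, $\mathbb E\|a_t\mathbf e_k\|^2\le B\sum_{l\le t+1}p_l\le BP$, which is the energy constraint. At $t=n$, it gives $\mathbb E\|\mathbf e_k\|^2\le BPq^n/a_0^2$. Since $2\rho<\ln(1/q)$, Markov's inequality completes the proof.

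## Appendix F: Proof of Theorem 4

The upper bound is Theorem 1. For achievability, we may assume $C>0$. Fix a refiner of rate $\rho<C$, and put

$$n=\lceil T^{1/3}\rceil,\qquad\lambda=e^{-n\rho},\qquad\nu=\lambda^J.$$

Here $J\ge1$ is any fixed integer. The choice $J=1$ suffices here, and Appendix G uses a larger one. Implied constants do not depend on $T$ or on the particular losses.

*1) Calls:* In a *call*, the server specifies a point $\mathbf w$, offsets $\mathbf c_k$, and a scale $s$. Client $k$ clips $(\nabla f_k(\mathbf w)-\mathbf c_k)/s$ entrywise to $[-1,1]$ and feeds it to the refiner. If clipping is inactive and the refiner succeeds, the server obtains estimates $\hat{\mathbf g}_k$ of all local gradients with entrywise error at most $\lambda s$.

Clipping guarantees (2) in all cases. There are at most $T$ calls, so they all succeed with probability at least $1-Te^{-\Omega(n)}\to1$. We work on this event.

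*2) Start-Up:* At any point of norm at most $\kappa R+1$, make $2J$ consecutive calls. The first has zero offsets and scale $L(\kappa R+R+1)$. Each later call uses the previous estimates as offsets and multiplies the scale by $\lambda$. This gives all local gradients with error $\mathcal O(\nu^2)$.

With these estimates, run gradient descent with step $1/L$, projected onto the ball of radius $\kappa R$. After $\mathcal O(n)$ steps, the iterate $\mathbf w_0$ is within $\mathcal O(\nu^2)$ of $\mathbf w^*$. Take finite differences of the estimated gradients at $\mathbf w_0$, with step $\nu$ along each axis. By Assumption 2, they give matrices $\mathbf A_k$ with

$$\|\mathbf A_k-\nabla^2f_k(\mathbf w)\|_{\rm op}=\mathcal O(\nu)\quad\text{whenever }\|\mathbf w-\mathbf w^*\|\le\nu. \tag{13}$$

Their average $\mathbf A$ satisfies $\|\mathbf A^{-1}\|_{\rm op}\le2/\mu$ for large $T$. The start-up takes $\mathcal O(n^2)=o(T)$ rounds.

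*3) Main Iteration:* We maintain

$$\|\mathbf w-\mathbf w^*\|\le s\le\nu,\qquad\|\nabla f_k(\mathbf w)-\mathbf c_k\|\le s\quad\forall k. \tag{14}$$

For large $T$, this holds with $\mathbf w=\mathbf w_0$, $s=\nu$, and the gradient estimates at $\mathbf w_0$ as offsets. Make one call, let $\hat{\mathbf g}$ be the average of the $\hat{\mathbf g}_k$, and set

$$\mathbf w'=\mathbf w-\mathbf A^{-1}\hat{\mathbf g},\qquad\mathbf c_k'=\hat{\mathbf g}_k+\mathbf A_k(\mathbf w'-\mathbf w). \tag{15}$$

If a failed call has left $\mathbf A$ singular, the server sets $\mathbf w'=\mathbf w$.

By (13), $\nabla f(\mathbf w)=\mathbf A(\mathbf w-\mathbf w^*)+\mathcal O(\nu s)$. Since $\nu\le\lambda$, we get $\|\mathbf w'-\mathbf w^*\|=\mathcal O(\lambda s)$. The segment from $\mathbf w$ to $\mathbf w'$ then lies in the ball of (13) and has length at most $2s$. Applying (13) on it gives $\|\nabla f_k(\mathbf w')-\mathbf c_k'\|=\mathcal O(\lambda s)$.

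Thus (14) is restored with $s'=C_1\lambda s$, for a constant $C_1$. After $(1-o(1))T/n$ calls, we have $s=e^{-\rho T+o(T)}$, and the gap is at most $Ls^2/2$. Every exponent below $2\rho$ is achieved.

*4) Folding Rate:* Fix a transcript and a test loss. With the quantized refiner, each index is a monotone function of one coordinate of $\boldsymbol\theta_k$ and has $\lceil e^{n\rho}\rceil$ possible values. The indices of all calls determine the signals, so

$$N_T\le(T\lceil e^{n\rho}\rceil)^B=e^{o(T)}.$$

With the affine refiner, each signal entry is affine in two clipped affine functions of $\boldsymbol\theta_k$, so Lemma 1 applies with bounded $D$. Both schemes are nonfolding. Letting $\rho\uparrow C$ completes the proof.

## Appendix G: Proof of Theorem 5

The upper bound is Theorem 1. For the lower bound, fix $0<\rho<C$ and $0<\rho'<C_\oplus$, and put $\lambda'=e^{-n\rho'}$.

*1) A Code for the Mean:* We use a standard dithered modulo code; see [11] and [23]. Suppose that the clients hold real numbers $u_k$ whose mean lies in $[-1,1]$. Choose a prime $Q\in[1/\lambda',2/\lambda']$, and let $\ell_k=\lfloor Qu_k/(4K)\rfloor$. For large $n$, the sum $\ell=\sum_k\ell_k$ satisfies $|\ell|<Q/2$. Its residue modulo $Q$ therefore determines the mean to within $4K/Q=\mathcal O(\lambda')$.

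Let $a=\sqrt{12P}$. From the public seed, draw $\mathbf g$ uniformly from $\mathbb Z_Q^n$, and independent dithers $\mathbf v_k$ uniformly from $[-a/2,a/2)^n$. Client $k$ sends $a\ell_k\mathbf g/Q+\mathbf v_k$, reduced modulo $a$ into this cube. Its expected energy is $nP$. After subtracting the dithers, the server has $a\ell\mathbf g/Q+\mathbf Z$ modulo $a$.

The server seeks the unique residue whose codeword is within torus distance $\sqrt{n(1+\epsilon)}$. The true residue qualifies except with probability $e^{-\Omega(n)}$. For each wrong residue, the difference of the codewords is uniform on the grid $(a/Q)\mathbb Z_Q^n$ and independent of the noise. Surrounding each grid point by a cube of side $a/Q$ shows that, for large $n$, this residue qualifies with probability at most

$$\big(2\pi e(1+2\epsilon)/a^2\big)^{n/2}.$$

Since $\rho'<C_\oplus=\frac12\ln(a^2/(2\pi e))$, a union bound over the residues is exponentially small when $\epsilon$ is small. We apply this code to the $B$ coordinates in parallel.

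*2) Two Phases:* Put $\alpha=r/C_\oplus$. Run the start-up of Appendix F with the quantized refiner, choosing $J$ so that $\nu\le\lambda'$. Run its main iteration for a fraction $1-\alpha$ of the remaining calls. Let $\mathbf c_k^\circ$ and $s^\circ$ be the offsets and scale at that point, and let $\mathbf c^\circ$ be the average offset.

In the other calls, the server keeps only an average offset $\mathbf c$, initially $\mathbf c^\circ$. It maintains $\|\mathbf w-\mathbf w^*\|\le s\le s^\circ$ and $\|\nabla f(\mathbf w)-\mathbf c\|\le s$. Client $k$ feeds the code with

$$\mathbf u_k=\frac{\operatorname{clip}(\nabla f_k(\mathbf w)-\mathbf c_k^\circ)+\mathbf c^\circ-\mathbf c}{s},$$

where the entries are clipped at $\pm(2L+1)s^\circ$. By (14) at the switch and smoothness, clipping is inactive when all calls succeed. The mean input is then $(\nabla f(\mathbf w)-\mathbf c)/s\in[-1,1]^B$, so the server learns $\nabla f(\mathbf w)$ to within $\mathcal O(\lambda's)$.

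Apply (15), with its second equation averaged over $k$. The argument of Appendix F restores the invariant with $s'=C_2\lambda's$, for a constant $C_2$. The final scale is

$$\exp\big(-[(1-\alpha)\rho+\alpha\rho']T+o(T)\big).$$

*3) Folding Rate:* Fix a transcript and a test loss. Each integer $\ell_k$ is a monotone function of one coordinate of $\boldsymbol\theta_k$. Because of the clipping, it takes at most $\mathcal O(Qs^\circ/s)\le e^{\alpha\rho'T+o(T)}$ values. Counting as in Appendix F shows that the folding rate is at most $\alpha\rho'\le r$.

Letting $\rho\uparrow C$ and $\rho'\uparrow C_\oplus$ gives $E_2(r)\ge2(1-\alpha)C+2\alpha C_\oplus$, which is the stated bound. The last assertion follows because $C\to0$ as $K\to\infty$.
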